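# How Far Outside the Box? Tight Bounds on Optimal Forecasts for Two-Stage Stochastic Programs with a Random Technology Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homem-de-Mello, Valencia, Lagos, and Lagos (2024) state that a two-stage stochastic program with fixed recourse and fixed costs can be solved with a single scenario, which may have to leave the support of the data. We determine, up to absolute constants, how far scenarios must go. Consider problems with a convex first stage, a nonempty bounded second-stage dual set, and a bounded technology matrix with $m$ rows, of which $r\ge1$ may be random. Take the smallest box containing the support of that matrix. Dilate it until it contains $k$ scenarios under which a given optimal decision remains optimal, with weights and right-hand sides chosen freely. The worst-case dilation is infinite for $k=1$, lies between $r/\pi$ and $r$ for $k=2$, and is of order

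$$1+\min\left\{\sqrt{m/k},\ \sqrt{r/\log k}\right\}$$

for every $k\ge3$. In particular, the one-scenario theorem, which is correct for a deterministic technology matrix, fails as stated for a random one. For $k\ge3$ the lower bound also applies to approximate solutions: when the dilation is a small fraction of the threshold, the best $k$-scenario forecast can lose almost as much as the mean-value forecast.

## 1 Introduction

Stochastic programs are usually solved by replacing the distribution of the data with a few scenarios. Problem-based methods choose these scenarios to approximate the objective function (Henrion and Römisch, 2022). A weaker requirement, natural in decision-focused learning, is that they lead to the right decision. We study this requirement for the problem

$$\min_{z\in Z}\ F(z):=f(z)+\mathbb E[Q(z,\xi)],\tag{1}$$

where

$$Q(z,\xi)=\min\{q^\top y:\ Wy=h-Tz,\ y\ge0\}.\tag{2}$$

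Here $W$ and $q$ are fixed, $\xi=(h,T)$ is random, and $T\in\mathbb R^{m\times n}$ is the technology matrix.

One scenario cannot solve a general stochastic program (Wallace, 2000), although representative scenarios can work well in practice (Bengio et al., 2019). Homem-de-Mello et al. (2024), henceforth HVLL, argue that (1)–(2) is an exception. Their Theorem 1 states that an optimal solution $z^*$ remains optimal under the single scenario

$$T^*=\mathbb E[T],\qquad h^*=T^*z^*.\tag{3}$$

They emphasize that an optimal scenario may lie outside the support, and they use the theorem to justify learning pointwise forecasts.

Later work has examined restrictions on the right-hand side. Schutte et al. (2025) show that one scenario can fail when some entries of $h$ must keep fixed values. Er and Liu (2025) characterize the existence of an optimal demand forecast in newsvendor networks. Forecasts with several scenarios are learned by Islip et al. (2025), and You et al. (2026) count the shared scenarios needed to match a family of decision-relevant means. To our knowledge, no earlier work bounds how far from the support the scenarios must lie.

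We leave $h$ unrestricted, as HVLL do, and impose no functional relations among the entries of $T$. We only measure the factor by which the range of each entry of $T$ must be stretched. If (3) were always optimal, one scenario and no stretching would suffice. Table 1 gives the actual answer when $r$ of the $m$ rows may be random. It does not depend on the number of variables in either stage.

| Number of scenarios | Worst-case dilation |
|---|---|
| $k=1$ | $\infty$ |
| $k=2$ | between $r/\pi$ and $r$ |
| $k=3$ | $\Theta(\sqrt r)$ |
| any $k\ge3$ | $\Theta\big(1+\min\{\sqrt{m/k},\sqrt{r/\log k}\}\big)$ |

Table 1: The bounds of Theorem 1, under Assumptions 1–3, for $1\le r\le m$.

Thus the second and third scenarios each change the order of the answer, and later ones help slowly. Staying inside the box takes $\Theta(\min\{m,2^r\})$ scenarios in the worst case.

The proof reduces the question exactly to one about compressing a distribution of dual multipliers. The upper bounds combine plank theorems (Ball, 1991, 2001) with random hashing. Square-root losses are familiar from linear dimension reduction in $\ell_1$ (Charikar and Sahai, 2002) and from domain compression in distribution testing (Acharya et al., 2020). Our contribution is the reduction and the matching bounds for all $m$, $r$ and $k$.

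Section 2 presents a small example. Section 3 states the main theorem and proves the reduction. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes. Two auxiliary lemmas are proved in the appendices.

## 2 A motivating example: a newsvendor with two suppliers

A retailer orders $z_1$ units from a reliable supplier and $z_2$ units from a supplier with random yield $Y$. The unit ordering costs are $\varepsilon\in[0,1/4)$ and $1/4$. Each unit of surplus or shortage relative to the demand $D$ costs one. The problem is

$$\min_{z\ge0}\ \varepsilon z_1+\tfrac14z_2+\mathbb E|D-z_1-Yz_2|,$$

which has the form (1)–(2) with $h=D$ and $T=(1,Y)$. Let $(D,Y)$ equal $(1,0)$ or $(2,1)$ with equal probability, so that the second supplier is a hedge against high demand.

We have $|t|\ge ut+|t|/2$ whenever $|u|\le1/2$. Using $u=2\varepsilon-1/2$ in the first outcome and $u=1/2$ in the second gives

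$$F(z)\ge\varepsilon+\tfrac14+\tfrac12\mathbb E|D-z_1-Yz_2|.$$

Hence $z^*=(1,1)$ is the unique optimal solution.

Scenario (3) is $T^*=(1,1/2)$, $h^*=3/2$. Under it, $z^*$ costs $\varepsilon+1/4$, whereas $(3/2,0)$ costs only $3\varepsilon/2$. The assumptions of HVLL's Theorem 1 hold here, so that theorem is false as stated. The error is in their inclusion (31), which treats $T$ and the dual multiplier as if they could be averaged separately. That step is valid when $T$ is deterministic.

Now consider any scenario $(\hat D,\hat Y)$. Since $z^*$ is an interior point, it can be optimal only if some multiplier $u$ satisfies $u=\varepsilon$ and $\hat Yu=1/4$. The forecast yield must therefore be $1/(4\varepsilon)$, although the true yield never exceeds one. For $\varepsilon=0$ no forecast of demand and yield works.

## 3 Optimality with $k$ scenarios

We make the following assumptions.

**Assumption 1.** *The set $Z$ is convex, $f$ is convex and finite on $Z$, and (1) has an optimal solution.*

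**Assumption 2.** *The set $U=\{u\in\mathbb R^m:W^\top u\le q\}$ is nonempty and bounded.*

Assumption 2 is also made by HVLL. By linear programming duality it gives

$$Q(z,\xi)=\max_{u\in U}u^\top(h-Tz),\qquad \partial_zQ(z,\xi)\subseteq-T^\top U.\tag{4}$$

Every nonempty polytope is the set $U$ of some recourse problem, so we specify examples through $U$.

**Assumption 3.** *The vector $h$ is integrable and the matrix $T$ is bounded.*

Let $[\bar T_{lt}-\Delta_{lt},\bar T_{lt}+\Delta_{lt}]$ be the smallest closed interval that contains the entry $T_{lt}$ almost surely. For $\rho\ge1$ define the dilated box

$$\mathcal B_\rho=\{\hat T:\ |\hat T_{lt}-\bar T_{lt}|\le\rho\Delta_{lt}\ \text{ for all }l,t\}.$$

A *$k$-scenario forecast in $\mathcal B_\rho$* consists of weights $p_1,\dots,p_k\ge0$ summing to one and scenarios $\xi^i=(h^i,T^i)\in\mathbb R^m\times\mathcal B_\rho$. It is *optimal for* a solution $z^*$ of (1) if $z^*$ also solves

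$$\min_{z\in Z}\ f(z)+\sum_{i=1}^kp_iQ(z,\xi^i).\tag{5}$$

For $k=1$ this is the notion in HVLL's theorem. If $f$ is strictly convex, it says that (1) and (5) have the same unique solution.

For $1\le r\le m$, let $\mathcal C(m,r)$ be the class of problems that satisfy Assumptions 1–3 and in which $T$ has $m$ rows, all but the first $r$ being deterministic. Let $\rho^*(m,r,k)$ be the infimum of those $\rho\ge1$ for which every optimal solution of every problem in $\mathcal C(m,r)$ has an optimal $k$-scenario forecast in $\mathcal B_\rho$.

Throughout, logarithms are natural and $C$ denotes an absolute constant whose value may change. For $k\ge3$ we write

$$\Lambda=\min\left\{\sqrt{m/k},\ \sqrt{r/\log k}\right\}.$$

**Theorem 1.** *For all $1\le r\le m$:*

*(i) $\rho^*(m,r,1)=\infty$;*

*(ii) $r/\pi\le\rho^*(m,r,2)\le r$;*

*(iii) $(1+\Lambda)/18\le\rho^*(m,r,k)\le C(1+\Lambda)$ for every $k\ge3$.*

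The upper bounds are proved in Section 4 and the lower bounds in Section 5.

### 3.1 Reduction to the dual multipliers

Call a problem in $\mathcal C(m,r)$ *regular* if $f$ is a strictly convex quadratic, $Z$ is a cube, $h=0$, $\Delta_{lt}>0$ for all $l\le r$ and all $t$, and the support of $T$ is the whole of $\mathcal B_1$. For such problems, leaving the box is the same as leaving the support of $T$. The next result implies that the lower bounds of Theorem 1 already hold for regular problems.

**Proposition 1.** *For given $m,r,k$ and $\rho\ge1$, the following are equivalent.*

*(a) Every optimal solution of every problem in $\mathcal C(m,r)$ has an optimal $k$-scenario forecast in $\mathcal B_\rho$.*

*(b) The same holds for regular problems.*

*(c) For every finitely supported random vector $u\in\mathbb R^m$, there are probabilities $p_1,\dots,p_k$ and points $u^1,\dots,u^k$ in the convex hull of its support such that*

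$$\sum_ip_iu^i=\mathbb E[u],\qquad \rho\sum_ip_i|u^i_l|\ge\mathbb E|u_l|\quad(l=1,\dots,r).\tag{6}$$

*Moreover, it suffices to verify (c) for supports of at most $m+r+1$ points.*

*Proof.* By Carathéodory's theorem applied to $(u,|u_1|,\dots,|u_r|)$, a random vector with values in a compact set can be replaced by one supported on at most $m+r+1$ points of that set, without changing the expectations in (6). This proves the last assertion. Clearly (a) implies (b).

*(c) implies (a).* Let $z^*$ solve (1). The expected recourse function is convex and finite everywhere. We may therefore use the subdifferential sum rule and interchange expectation and subdifferentiation (Shapiro, Dentcheva, and Ruszczyński, 2021). By (4), there is a random vector $u\in U$ such that $g=\mathbb E[T^\top u]$ satisfies

$$f(z)\ge f(z^*)+g^\top(z-z^*)\qquad\text{for all }z\in Z.\tag{7}$$

By (c) and the first paragraph, there are $p_i$ and $u^i\in U$ satisfying (6). Put $\alpha_l=\sum_ip_i|u^i_l|$ and define

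$$T^i_{lt}=\bar T_{lt}+\operatorname{sgn}(u^i_l)\,\frac{\mathbb E[(T_{lt}-\bar T_{lt})u_l]}{\alpha_l},\qquad h^i=T^iz^*.\tag{8}$$

The numerator vanishes if $l>r$ or $\alpha_l=0$, and we then read the fraction as zero. Otherwise the fraction is at most $\Delta_{lt}\mathbb E|u_l|/\alpha_l\le\rho\Delta_{lt}$ in absolute value. Thus $T^i\in\mathcal B_\rho$.

The equality in (6) gives $\sum_ip_iT^i_{lt}u^i_l=\mathbb E[T_{lt}u_l]$, so $\sum_ip_i(T^i)^\top u^i=g$. By (4),

$$\sum_ip_iQ(z,\xi^i)\ge\sum_ip_i(u^i)^\top T^i(z^*-z)=-g^\top(z-z^*),$$

with equality at $z=z^*$. Adding (7) shows that $z^*$ solves (5).

*(b) implies (c).* Given $u$, let $U$ be the convex hull of its support and let $R=\max_{v\in U}\|v\|_1$. Fix $\eta\in(0,1)$. Consider the box of $m\times(r+m)$ matrices with center $-[\,0\ \ I_m\,]$. Its half-widths are $1$ at the positions $(l,l)$ with $l\le r$, $\eta$ at the other positions of the first $r$ rows, and $0$ elsewhere.

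Toss a coin independent of $u$. With probability $\eta$, draw $T$ uniformly from this box, independently of $u$. Otherwise, let $T$ be the center with each entry $(l,l)$, $l\le r$, replaced by $-\operatorname{sgn}(u_l)$. Then

$$g:=\mathbb E[T^\top u]=-\big((1-\eta)\mathbb E|u_1|,\dots,(1-\eta)\mathbb E|u_r|,\ \mathbb E[u]\big).$$

Take $h=0$, $Z=[-1,1]^{r+m}$ and $f(z)=g^\top z+\|z\|_2^2$. This problem is regular. By (4), $F(z)\ge\|z\|_2^2$ and $F(0)=0$, so $z^*=0$.

By (b) there is an optimal forecast in $\mathcal B_\rho$. Since $0$ is interior to $Z$, there are $u^i\in U$ with $g=\sum_ip_i(T^i)^\top u^i$. The last $m$ and the first $r$ coordinates of this identity give, respectively,

$$\Big\|\sum_ip_iu^i-\mathbb E[u]\Big\|_\infty\le\rho\eta R,\qquad(1-\eta)\mathbb E|u_l|\le\rho\sum_ip_i|u^i_l|+\rho\eta R.$$

The weights and multipliers range over a compact set that does not depend on $\eta$. Letting $\eta\to0$ along a subsequence yields (6). □

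The construction also repairs the one-scenario theorem in a useful case.

**Corollary 1.** *Consider a problem in $\mathcal C(m,r)$ in which none of the coordinates $u_1,\dots,u_r$ takes both signs on $U$. Then every optimal solution has an optimal one-scenario forecast in $\mathcal B_1$.*

*Proof.* We have $|\mathbb E[u_l]|=\mathbb E|u_l|$ for $l\le r$, so (6) holds with $k=\rho=1$ and $u^1=\mathbb E[u]$. Now use (8). □

The hypothesis holds when the random rows are inequality constraints. The forecast of row $l$ is then the weighted mean $\mathbb E[u_lT_{l\cdot}]/\mathbb E[u_l]$, provided the denominator is nonzero.

## 4 Constructing optimal forecasts

Let $u$ take the values $v^1,\dots,v^N$ with probabilities $\mu_1,\dots,\mu_N$. By Proposition 1 we may assume $N\le m+r+1\le3m$. For $l\le r$ define $x_l=(\mu_jv^j_l)_{j\le N}$, so that $\|x_l\|_1=\mathbb E|u_l|$.

A *$k$-aggregation* is a nonnegative $k\times N$ matrix $K$ whose columns sum to one. It defines weights and points by

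$$p_i=\sum_jK_{ij}\mu_j,\qquad p_iu^i=\sum_jK_{ij}\mu_jv^j,$$

with $u^i=v^1$ if $p_i=0$. These preserve the mean and satisfy $\sum_ip_i|u^i_l|=\|Kx_l\|_1$. It therefore suffices to find $K$ such that

$$\rho\,\|Kx_l\|_1\ge\|x_l\|_1\qquad(l=1,\dots,r).\tag{9}$$

### 4.1 Two and three scenarios

The plank theorem of Ball (1991) implies that, for any $r$ linear functionals of norm one on a finite-dimensional real normed space, some point of the unit ball gives each of them absolute value at least $1/r$. Applied to $\ell_\infty^N$, it yields $\phi\in[-1,1]^N$ with $|x_l^\top\phi|\ge\|x_l\|_1/r$ for all $l$.

Set $K_{1j}=(1+\phi_j)/2$ and $K_{2j}=(1-\phi_j)/2$. Then $\|Kx\|_1\ge|x^\top\phi|$ for every $x$, so (9) holds with $\rho=r$. This is the upper bound in Theorem 1(ii).

A third scenario allows $\phi$ to be complex. We use the following variant of the complex plank theorem. It serves only as a tool, and we claim no priority for it. A complete proof is in Appendix A.

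**Lemma 1.** *For any $x_1,\dots,x_r\in\mathbb R^N$ there is $\phi\in\mathbb C^N$ with $\|\phi\|_\infty\le1$ and $|x_l^\top\phi|\ge\|x_l\|_1/(C\sqrt r)$ for all $l$.*

Let $\zeta$ be a primitive cube root of unity and set

$$K_{ij}=\tfrac13\big(1+\operatorname{Re}(\zeta^{-i}\phi_j)\big),\qquad i=1,2,3.$$

This is a $3$-aggregation with $\sum_i\zeta^iK_{ij}=\phi_j/2$. Hence $\|Kx\|_1\ge|x^\top\phi|/2$, and we conclude:

$$\text{any } r\text{ vectors satisfy (9) with a 3-aggregation and }\rho=C\sqrt r.\tag{10}$$

### 4.2 More scenarios

The *product* of a $k'$-aggregation $K'$ and a $k''$-aggregation $K''$ is the $k'k''$-aggregation with entries $K_{(i',i''),j}=K'_{i'j}K''_{i''j}$. Summing over either index recovers the other factor, so

$$\|Kx\|_1\ge\max\{\|K'x\|_1,\|K''x\|_1\}.\tag{11}$$

We also use the signed hashing of Charikar, Chen, and Farach-Colton (2002). Assign each index $j$ a uniform bucket $\beta_j\in\{1,\dots,b\}$ and a uniform sign $\epsilon_j$, all independently. Put

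$$S(x)=\sum_{i=1}^b\Big|\sum_{j:\beta_j=i}\epsilon_jx_j\Big|.$$

**Lemma 2.** *If $2\le b\le N$, then for every $x\in\mathbb R^N$,*

$$\mathbb P\Big(S(x)<\tfrac1{48}\sqrt{b/N}\,\|x\|_1\Big)\le\frac{304}b.$$

The proof is in Appendix B. The factor $\sqrt{b/N}$ is the one known from domain compression (Acharya et al., 2020). We need the failure probability $O(1/b)$, because it leaves few enough exceptional vectors for (10) to handle them at no extra cost.

**Proposition 2.** *For $k\ge3$ there is a $k$-aggregation satisfying (9) with $\rho=C(1+\Lambda)$.*

*Proof.* Zero rows can be added, so it suffices to use at most $k$ rows. We give one construction for each term of $\Lambda$.

Let $L=\lfloor\log_3k\rfloor$ and divide the vectors into at most $L$ groups of size at most $\lceil r/L\rceil$. Apply (10) to each group and take the product, which has at most $3^L\le k$ rows. By (11), it satisfies (9) with

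$$\rho=C\sqrt{\lceil r/L\rceil}\le C\big(1+\sqrt{r/\log k}\big).$$

It remains to achieve $\rho=C(1+\sqrt{m/k})$. If $k<12$, use (10) and $r\le m$. If $N\le k$, use the identity matrix. Otherwise let $b=\lfloor k/6\rfloor$. Sending $j$ to the pair $(\beta_j,\epsilon_j)$ defines a random $2b$-aggregation $K'$ with $\|K'x\|_1\ge S(x)$.

By Lemma 2, some realization satisfies

$$48\sqrt{N/b}\,\|K'x_l\|_1\ge\|x_l\|_1$$

for all but at most $304r/b$ indices $l$. Apply (10) to the exceptional vectors, if there are any, and take the product with $K'$. The result has at most $6b\le k$ rows and satisfies (9) with

$$\rho=\max\big\{48\sqrt{N/b},\ C\sqrt{304r/b}\big\}\le C\sqrt{m/k}.\qquad\square$$

This proves the upper bound in Theorem 1(iii).

## 5 Lower bounds

### 5.1 One and two scenarios

Let $u=\pm e_1$ with equal probability. For $k=1$, the equality in (6) forces $u^1=0$, and the inequality then fails for every $\rho$. By Proposition 1, this proves Theorem 1(i).

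For $k=2$ we may assume $r\ge2$, since $\rho^*\ge1$. Let $V$ be uniform on $\{\pm e_1,\pm e_2\}\subset\mathbb R^2$. Define

$$u_l=V_1\cos(\pi l/r)+V_2\sin(\pi l/r)\quad(l\le r),\qquad u_l=0\quad(l>r).$$

Then $\mathbb E|u_l|\ge1/2$ for $l\le r$, and the linear map $V\mapsto u$ is injective.

Any $u^1,u^2$ satisfying (6) are images of points $V^1,V^2$ of the unit disc with $p_1V^1+p_2V^2=0$. Those with positive weight lie on one line through the origin. Modulo $\pi$, some angle $\pi l/r$ is within $\pi/(2r)$ of the normal to that line. For this $l$ we have $\sum_ip_i|u^i_l|\le\pi/(2r)$, so (6) requires $\rho\ge r/\pi$. This completes Theorem 1(ii).

### 5.2 Three or more scenarios

We first construct sign vectors that cannot be merged into $k$ groups without heavy cancellation. We write $[t]_+=\max\{t,0\}$.

**Lemma 3.** *Let $s\ge1$, $k\ge3$, and let $N\ge2$ be even. There are $\sigma^1,\dots,\sigma^N\in\{-1,1\}^s$ with sum zero and the following property. Whenever numbers $w_{ij}\ge0$ $(i\le k,\ j\le N)$ satisfy $\sum_{i,j}w_{ij}=1$ and $\sum_iw_{ij}\le2/N$ for all $j$,*

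$$\frac1s\sum_{i=1}^k\Big\|\sum_jw_{ij}\sigma^j\Big\|_1\le5\sqrt{\frac{\log k}s}+4\sqrt{\frac kN}.$$

*Proof.* Let $\tau=\sqrt{2s\log k}$. For $a,\sigma\in\{-1,1\}^s$ put $Y(a,\sigma)=[a^\top\sigma-\tau]_+$. For fixed $a$ and uniform $\sigma$, Hoeffding's inequality gives $\mathbb P(Y>t)\le k^{-1}e^{-t^2/(2s)}$ for $t\ge0$. Consequently

$$\mathbb E\,e^{Y^2/(4s)}\le1+\frac1k\int_0^\infty e^xe^{-2x}\,dx\le e^{1/k}.$$

Draw $\sigma^1,\dots,\sigma^{N/2}$ independently and uniformly. Then

$$\mathbb E\sum_a\exp\Big(\frac1{4s}\sum_{j\le N/2}Y(a,\sigma^j)^2\Big)\le2^se^{N/(2k)}.$$

Hence some realization has $\sum_{j\le N/2}Y(a,\sigma^j)^2\le4s^2+2sN/k$ for every $a$. Append the negatives of these vectors. Since $Y(a,-\sigma)=Y(-a,\sigma)$, we get $\sum_{j\le N}Y(a,\sigma^j)^2\le8s^2+4sN/k$ for every $a$.

Given $w$, choose $a^i\in\{-1,1\}^s$ to match the signs of $\sum_jw_{ij}\sigma^j$. Since $\sum_{i,j}w_{ij}^2\le2/N$, the Cauchy–Schwarz inequality gives

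$$\sum_i\Big\|\sum_jw_{ij}\sigma^j\Big\|_1\le\tau+\sum_{i,j}w_{ij}Y(a^i,\sigma^j)\le\tau+\sqrt{16s^2k/N+8s}.$$

The claim follows from $\log k\ge1$ and $\sqrt2+\sqrt8<5$. □

The next theorem bounds the cost incurred by a forecast that stays too close to the box.

**Theorem 2.** *Let $m\ge4$, $1\le r\le m$ and $k\ge3$. There is a problem in $\mathcal C(m,r)$, with $h=0$, $Z=\mathbb R^n$, a strictly convex quadratic $f$ and optimal value $0$, that has the following properties.*

*(i) The mean-value scenario, which here coincides with (3), yields a decision of true cost $1/2$.*

*(ii) For every $k$-scenario forecast in $\mathcal B_\rho$, the solution $\hat z$ of (5) satisfies*

$$F(\hat z)\ge\frac12\Big[1-\frac{17\rho}\Lambda\Big]_+^2.$$

*Proof.* Let $s=\min\{r,\lfloor m/2\rfloor\}$ and $N=2\lfloor m/4\rfloor$. Then $s\ge r/3$, $N\ge m/4$ and $s+N\le m$. The bound in Lemma 3 is therefore at most $17/\Lambda$. We use $s+N$ rows and pad $T$ and $U$ with zeros to reach $m$.

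Take the vectors of Lemma 3 and let $J$ be uniform on $\{1,\dots,N\}$. For $z=(z',z'')\in\mathbb R^s\times\mathbb R^N$ define

$$U=\operatorname{conv}\{(\sigma^j,e_j):j\le N\},\qquad T=-\operatorname{diag}(\sigma^J,\mathbf 1),$$

$$f(z)=\frac s2\|z'\|_2^2-\mathbf 1^\top z'+\frac1{2N^2}\|z''\|_2^2-\frac1N\mathbf 1^\top z''.$$

By (4),

$$Q(z,\xi)=\max_j\Big\{\sum_l\sigma^j_l\sigma^J_lz'_l+z''_j\Big\}.$$

Choosing $j=J$ in the maximum gives

$$F(z)\ge\frac s2\|z'\|_2^2+\frac1{2N^2}\|z''\|_2^2.\tag{12}$$

Since $F(0)=0$, the optimal solution is $z^*=0$.

The vectors $\sigma^j$ sum to zero, so the mean-value problem minimizes $f(z)+\max_jz''_j$. Its solution is $z'=\mathbf 1/s$, $z''=0$. At that point $f=-1/2$ and the true recourse cost is identically $1$. This proves (i).

For (ii), the forecast matrices have the form $T^i=-\operatorname{diag}(\gamma^i,\mathbf 1)$ with $\|\gamma^i\|_\infty\le\rho$. Whatever the vectors $h^i$ are, optimality of $\hat z$ gives $\nabla f(\hat z)=\sum_ip_i(T^i)^\top u^i$ for some $u^i\in U$. Write $p_iu^i=\sum_jw_{ij}(\sigma^j,e_j)$ with $w_{ij}\ge0$ and $\sum_{i,j}w_{ij}=1$. Then

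$$s\hat z'_l=1-\sum_i\gamma^i_l\sum_jw_{ij}\sigma^j_l,\qquad\frac{\hat z''_j}{N^2}=\frac1N-\sum_iw_{ij}.\tag{13}$$

If $F(\hat z)\ge1/2$ there is nothing to prove. Otherwise (12) gives $|\hat z''_j|\le N$, so $\sum_iw_{ij}\le2/N$ and Lemma 3 applies. Averaging the first identity in (13) over $l$ gives $\mathbf 1^\top\hat z'\ge1-17\rho/\Lambda$. Finally, (12) and the Cauchy–Schwarz inequality give $F(\hat z)\ge\frac12(\mathbf 1^\top\hat z')^2$. □

Theorem 2 implies $\rho^*(m,r,k)\ge\max\{1,\Lambda/17\}\ge(1+\Lambda)/18$ for $m\ge4$. For $m\le3$ this is trivial, because $\Lambda\le1$. The proof of Theorem 1 is complete.

The number $1/2$ in Theorem 2 is the value of the stochastic solution (Birge, 1982). If $\rho\le\varepsilon\Lambda/17$, no $k$-scenario forecast in $\mathcal B_\rho$ recovers more than a fraction $2\varepsilon$ of it. A problem with a single context is a special case of a contextual problem. The bound therefore applies to any learning method with outputs of this form, regardless of its architecture or the amount of data.

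### 5.3 Forecasting inside the box

**Proposition 3.** *Let $k_0$ be the least $k$ for which statement (a) of Proposition 1 holds with $\rho=1$. Then*

$$\tfrac12\min\{m,2^r\}\le k_0\le\min\{m+r+1,\,2^r\},$$

*and $k_0=2^r$ when $m\ge r+2^r$.*

*Proof.* We use statement (c). Keeping all $m+r+1$ support points satisfies (6). So does replacing $u$ by its conditional means given the indicators of the events $\{u_l\ge0\}$, $l\le r$. This proves the upper bound.

The lower bound is trivial for $m=1$. Otherwise let $s=\min\{r,\lfloor m/2\rfloor\}$ and $N=\min\{2^s,m-s\}$. Then $N\ge\frac12\min\{m,2^r\}$, and $N=2^r$ if $m\ge r+2^r$. Let $u$ be uniform on $N$ points $(\sigma^j,e_j,0)\in\mathbb R^m$ with distinct $\sigma^j\in\{-1,1\}^s$.

For $\rho=1$, (6) forces $|u^i_l|=1$ for all $l\le s$ whenever $p_i>0$. Each such $u^i$ is therefore one of the $N$ support points. Matching the mean requires all of them. □

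## 6 Conclusions

With a deterministic technology matrix, one scenario reproduces any optimal decision of (1). A single random row removes every uniform bound on how far that scenario must lie from the data. Two scenarios restore a finite bound, and Theorem 1 gives the optimal order for every number of scenarios. A learned forecast that is clipped to the range of the data can therefore lose almost all of the value of the stochastic solution.

Like the theorem of HVLL, our upper bounds are existence results, since the forecast (8) is built from an optimal solution and its multipliers. They require a convex first stage and allow unequal weights. We have not optimized the constants. The examples behind Theorem 1(ii)–(iii) use dependent entries of $T$, and we do not know the corresponding rates for independent entries.

# Appendices

## A Proof of Lemma 1

We maximize a penalized product of linear forms and use subharmonicity, following Ball (2001), Ortega-Moreno (2021), and Glazyrin, Karasev, and Polyanskii (2022). The change of density is the device behind the little Grothendieck theorem. Nazarov (1998) proved a related result for systems satisfying a Bessel-type inequality.

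We may assume that $\|x_l\|_1=1$ for all $l$ and that no coordinate vanishes in all the vectors. Below, $\omega$ and $\omega'$ are independent and uniform on the unit circle. We use Jensen's formula

$$\mathbb E\log|a+\omega b|=\log\max\{|a|,|b|\}.\tag{14}$$

*Step 1: a change of density.* Let $X$ maximize $\sum_l\log(x_l^\top Xx_l)$ over real positive semidefinite matrices with diagonal entries at most one. Put

$$y_l=x_l/(x_l^\top Xx_l)^{1/2},\qquad \Sigma=\frac1r\sum_ly_ly_l^\top.$$

First-order optimality gives $\operatorname{tr}(\Sigma X')\le\operatorname{tr}(\Sigma X)=1$ for every feasible $X'$. The feasible set has an interior point, so semidefinite duality yields $\nu\ge0$ with $\sum_j\nu_j=1$ and $\Sigma\preceq\operatorname{diag}(\nu)$.

Set $w_j=\nu_j+\frac1r\sum_l|x_{lj}|>0$. Then $\sum_jw_j=2$ and

$$\frac1r\sum_l|y_l^\top v|^2\le\sum_jw_j|v_j|^2\qquad\text{for all }v\in\mathbb C^N.\tag{15}$$

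*Step 2: a barrier.* On $\{\phi\in\mathbb C^N:\|\phi\|_\infty<1\}$ define

$$H(\phi)=\frac1r\sum_l\log|y_l^\top\phi|,\qquad V(\phi)=\sum_jw_j\psi(\phi_j),\qquad\psi(\zeta)=(1-|\zeta|^2)^{-20}.$$

The function $H$ is upper semicontinuous, bounded above and somewhere finite, while $V$ tends to infinity at the boundary. So $H-V$ has a maximizer $\phi$. Write $d_j=1-|\phi_j|^2$.

Differentiating along the ray through $\phi$ gives $40\sum_jw_j|\phi_j|^2d_j^{-21}=1$. Hence

$$\sum_{j:\,d_j\le1/2}w_jd_j^{-20}\le1,\qquad V(\phi)\le C.\tag{16}$$

On the disc of radius $d_j/8$ around $\phi_j$ we have $1-|\zeta|^2\ge d_j/2$, so the Hessian of $\psi$ has norm at most $Cd_j^{-22}$ there. Taylor's formula gives

$$\mathbb E\,\psi(\phi_j+\omega v)\le\psi(\phi_j)+Cd_j^{-22}|v|^2\qquad\text{whenever }|v|\le d_j/8.\tag{17}$$

*Step 3: the coordinates near the boundary contribute little.* Fix $\varepsilon\in(0,1/2]$ and let $I=\{j:d_j\le\varepsilon\}$. By (16), $\sum_{j\in I}w_j\le\varepsilon^{20}$. We claim that

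$$\sum_{j\in I}w_jd_j^{-20}\le C\varepsilon^3.\tag{18}$$

Let $G$ be a circularly symmetric complex Gaussian vector with covariance $X$, independent of $\omega,\omega'$. Each $y_l^\top G$ is a standard complex Gaussian, so $\mathbb E|y_l^\top G|^{-1}=\sqrt\pi$.

Set $G'_j=G_j$ if $j\notin I$ and $|G_j|\le1/\varepsilon$, and $G'_j=0$ otherwise. Let $G''=G-G'$. Since $\mathbb E|G_j|^2\le1$,

$$\mathbb E\sum_jw_j|G''_j|^2\le\varepsilon^{20}+\varepsilon^{20}\sum_jw_j\,\mathbb E|G_j|^{22}\le C\varepsilon^{20}.\tag{19}$$

Let $\delta=\varepsilon^4/8$, and write $\phi_I$ for $\phi$ with the coordinates outside $I$ set to zero. Consider the competitor

$$\tilde\phi=\phi_{I^c}+\tfrac12\omega\,\phi_I+\delta\omega'G'.$$

We have $|\delta G'_j|\le\varepsilon^2d_j/8$ for $j\notin I$ and $|\tilde\phi_j|\le1/2$ for $j\in I$. By (16) and (17),

$$\mathbb E\,V(\tilde\phi)\le V(\phi)-\sum_{j\in I}w_jd_j^{-20}+C\varepsilon^4.\tag{20}$$

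To bound the change in $H$, define

$$M_l=\max\big\{|y_l^\top\phi_{I^c}|,\ \tfrac12|y_l^\top\phi_I|,\ \delta|y_l^\top G'|\big\}>0,\qquad t_l=\frac{|y_l^\top\phi_I|}{M_l}\le2.$$

Two applications of (14) give $\mathbb E_{\omega,\omega'}\log|y_l^\top\tilde\phi|\ge\log M_l$. Also $\log|y_l^\top\phi|\le\log M_l+t_l$. Writing $\bar{\mathbb E}$ for the average over both $l$ and $G$, we obtain

$$\mathbb E\,H(\tilde\phi)\ge H(\phi)-\bar{\mathbb E}\,t_l.$$

By the definition of $M_l$,

$$t_l\,|y_l^\top G|\le\delta^{-1}|y_l^\top\phi_I|+2|y_l^\top G''|.$$

By (15) and (19), the average of the right-hand side is at most $\delta^{-1}\varepsilon^{10}+C\varepsilon^{10}\le C\varepsilon^6$. Since $t_l\le\sqrt{2t_l}$, the Cauchy–Schwarz inequality gives

$$\bar{\mathbb E}\,t_l\le\big(2\,\bar{\mathbb E}[t_l|y_l^\top G|]\big)^{1/2}\big(\bar{\mathbb E}|y_l^\top G|^{-1}\big)^{1/2}\le C\varepsilon^3.$$

Together with (20) and the maximality of $\phi$, this proves (18).

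By (18), the indices with $2^{-i-1}<d_j\le2^{-i}$ contribute at most $C4^{i+1}8^{-i}$ to $\sum_jw_jd_j^{-22}$, for each $i\ge1$. Those with $d_j>1/2$ contribute at most $2^{23}$. Hence, for an absolute constant $\Gamma$,

$$\sum_jw_jd_j^{-22}\le\Gamma.\tag{21}$$

*Step 4: every form is large.* Fix $l$ and let $\theta=(2\Gamma r)^{-1/2}$. Since $|x_{lj}|\le rw_j$, (21) gives

$$\sum_{j:\,d_j<\theta}|x_{lj}|\le\theta^2r\Gamma=\tfrac12.$$

Let $v_j=(\theta/8)\operatorname{sgn}(x_{lj})$ if $d_j\ge\theta$, and $v_j=0$ otherwise. Then $x_l^\top v\ge\theta/16$.

By (17) and (21), $\mathbb E\,V(\phi+\omega v)\le V(\phi)+C/r$. By (14), no term of $H$ decreases in expectation, and the $l$-th term shows that

$$\mathbb E\,H(\phi+\omega v)\ge H(\phi)+\frac1r\log\frac{|x_l^\top v|}{|x_l^\top\phi|}.$$

Maximality of $\phi$ now gives $|x_l^\top\phi|\ge e^{-C}\theta/16$, which proves the lemma. □

## B Proof of Lemma 2

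Assume $x\ne0$. Let $B=\sum_{j:\beta_j=1}\epsilon_jx_j$ and $\lambda=\mathbb E|B|>0$, so that $\mathbb E\,S(x)=b\lambda$. We first show that

$$\sum_j\min\{x_j^2,\lambda|x_j|\}\le19\,b\lambda^2.\tag{22}$$

Put $L(t)=b^{-1}\sum_j(1-\cos tx_j)$. Since $b\ge2$,

$$\mathbb E\cos tB=\prod_j\Big(1-\frac{1-\cos tx_j}b\Big)\le e^{-L(t)}.$$

For $0\le t\le1/(2\lambda)$ we have $\mathbb E\cos tB\ge1-t\lambda\ge1/2$. In this range, therefore, $L(t)\le\log2$ and $1-\mathbb E\cos tB\ge L(t)/2$.

Now use the identity $|a|=\frac2\pi\int_0^\infty(1-\cos ta)\,t^{-2}dt$ and the bound $1-\cos a\ge a^2/3$ for $|a|\le1$. They give

$$\lambda\ge\frac1{\pi b}\sum_j\int_0^{1/(2\lambda)}\frac{1-\cos tx_j}{t^2}\,dt\ge\frac1{6\pi b\lambda}\sum_j\min\{x_j^2,\lambda|x_j|\},$$

which proves (22). Separating the coordinates with $|x_j|>\lambda$ from the rest and using $b\le N$, we deduce

$$\|x\|_1\le19b\lambda+\sqrt{19Nb}\,\lambda\le24\sqrt{Nb}\,\lambda.\tag{23}$$

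Next let $S_j$ be $|x_j|$ plus the value of $S$ computed with $x_j$ replaced by zero. This variable does not depend on $(\beta_j,\epsilon_j)$. If $B_j$ is the signed sum of the other terms in the bucket of $j$, then

$$0\le S_j-S(x)=|B_j|+|x_j|-|B_j+\epsilon_jx_j|\le2\min\{|x_j|,|B_j|\}.$$

The variable $B_j$ is distributed as $B$ with its $j$-th term removed, so $\mathbb E|B_j|\le\lambda$ by Jensen's inequality. The Efron–Stein inequality (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1) and (22) yield

$$\operatorname{Var}S(x)\le\sum_j\mathbb E\,(S(x)-S_j)^2\le4\sum_j\min\{x_j^2,\lambda|x_j|\}\le76\,b\lambda^2.$$

Chebyshev's inequality gives $\mathbb P(S(x)<b\lambda/2)\le304/b$. By (23), $b\lambda/2\ge\sqrt{b/N}\,\|x\|_1/48$. □

## References

Acharya, J., Canonne, C. L., Han, Y., Sun, Z., and Tyagi, H. (2020). Domain compression and its application to randomness-optimal distributed goodness-of-fit. *COLT*.

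Ball, K. (1991). The plank problem for symmetric bodies. *Inventiones Mathematicae* 104, 535–543.

Ball, K. (2001). The complex plank problem. *Bulletin of the London Mathematical Society* 33, 433–442.

Bengio, Y., Frejinger, E., Lodi, A., Patel, R., and Sankaranarayanan, S. (2019). A learning-based algorithm to quickly compute good primal solutions for stochastic integer programs. arXiv:1912.08112.

Birge, J. R. (1982). The value of the stochastic solution in stochastic linear programs with fixed recourse. *Mathematical Programming* 24, 314–325.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Charikar, M., Chen, K., and Farach-Colton, M. (2002). Finding frequent items in data streams. *ICALP*.

Charikar, M., and Sahai, A. (2002). Dimension reduction in the $\ell_1$ norm. *FOCS*.

Er, C., and Liu, M. (2025). Decision-focused bias correction for fluid approximation. arXiv:2512.15726.

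Glazyrin, A., Karasev, R., and Polyanskii, A. (2022). Extensions of polynomial plank covering theorems. arXiv:2211.10886.

Henrion, R., and Römisch, W. (2022). Problem-based optimal scenario generation and reduction in stochastic programming. *Mathematical Programming* 191, 183–205.

Homem-de-Mello, T., Valencia, J., Lagos, F., and Lagos, G. (2024). Forecasting outside the box: Application-driven optimal pointwise forecasts for a class of two-stage stochastic programs. arXiv preprint.

Islip, D., Kwon, R. H., Bae, S., and Kim, W. C. (2025). Contextual scenario generation for two-stage stochastic programming. arXiv:2502.05349.

Nazarov, F. L. (1998). The Bang solution of the coefficient problem. *St. Petersburg Mathematical Journal* 9, 407–419.

Ortega-Moreno, O. (2021). The complex plank problem, revisited. arXiv:2111.03961.

Schutte, N., Veviurko, G., Postek, K., and Yorke-Smith, N. (2025). Sufficient decision proxies for decision-focused learning. arXiv:2505.03953.

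Shapiro, A., Dentcheva, D., and Ruszczyński, A. (2021). *Lectures on Stochastic Programming*, 3rd edition. SIAM.

Wallace, S. W. (2000). Decision making under uncertainty: Is sensitivity analysis of any use? *Operations Research* 48, 20–25.

You, Z. R., Mo, B., Zhou, Y., Zhao, J., and Shen, Z.-J. M. (2026). KKT Atlas: Learning low-dimensional local scenario models for contextual stochastic optimization. arXiv:2611.32071.
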